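# The Price of Delay in Multi-Armed Bandits with Learning Curves

Claude

*Autonomous unpublished manuscript*

A planner who builds expertise by assigning cases must decide when to stop investing in a trainee, often long before the outcomes of recent cases are known. We determine the worst-case cost of this delay. Consider $K$ independent arms whose rewards evolve arbitrarily with experience, a feedback delay of $d$ periods, and a discount factor $1-1/H$. We prove that the largest possible loss in optimal value is, up to universal constants,
$$\min\Big\{H,\ Kd,\ \sqrt{dH\ln\big(1+\min\{d,\,K\sqrt{d/H}\}\big)}\Big\}.$$
With many arms, the loss is therefore a vanishing fraction of $H$ on every instance exactly when $d=o(H/\ln H)$. The upper bound comes from a probation rule that can be added to any index policy and is valid on every sample path. The lower bound holds against all policies and is caused by uncertainty about when an arm will improve. In contrast, for Bernoulli arms with stationary rewards, or with learning curves known up to an aptitude factor, monotone index policies can be run under delay at a cost of $O(d\ln^4T)$ over $T$ periods. This holds for any number of arms, provided success probabilities stay away from 0 and 1.

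*Key words:* multi-armed bandit, learning curves, delayed feedback, Gittins index, price of delay

## 1. Introduction

Skills acquired through practice are often slow to verify. A transplant center improves by operating, but the usual measure of success, graft survival, is recorded a year later. Meanwhile organs keep arriving and must be assigned.

Tang et al. (2023) model this setting as a multi-armed bandit (MAB) in which each arm's reward follows a learning curve. They propose the L-UCB algorithm and extend its guarantee to delayed outcomes, assuming that the number of pending outcomes is a constant and that surrogates distort the estimates only slightly. Their application lies far from this regime: the split liver transplantation study has 50 arms, 3,600 periods, and delays of 300 to 1,000 periods. The generic bound of $d$ lost pulls per arm then exceeds the whole horizon.

We ask how much reward a delay destroys when the planner responds to it optimally. The planner faces a tradeoff. Sending cases to one center at full speed wastes up to $d$ of them if that center disappoints. Spreading cases over many centers avoids this waste, but postpones the mastery of the best one. We obtain three results.

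- **A probation rule.** Limit each arm's pending outcomes to a fraction of its observed outcomes. Under this rule, any index policy can be reproduced with a lag that does not depend on the number of arms. No surrogates or distributional assumptions are needed (Theorem 1).
- **The order of the price of delay.** Applied to the Gittins index, the rule attains the worst-case price of delay for all $K$, $d$ and $H$, including the logarithmic factor (Theorem 2). In the many-arm regime, the lower bound extends to Bernoulli outcomes with sigmoid curves and to a fixed horizon (Propositions 1 and 2).
- **The value of knowing the curve.** With stationary rewards or known curve shapes, the planner can anticipate when an arm may be dropped. The square-root loss then falls to $d$ times a polylogarithm (Theorem 3).

Section 2 reviews related work and Section 3 sets up the model. Sections 4–6 present the three results, Section 7 extends the lower bound, and Section 8 concludes. All proofs are in the Electronic Companion.

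## 2. Literature Review

Our work relates to three streams of literature: a) bandits with learning curves; b) regret under delayed feedback; and c) Bayesian bandits with delayed feedback.

**Bandits with learning curves.** Heidari et al. (2016), Metelli et al. (2022), and Amichay and Mansour (2025) bound regret when rewards rise with use. Arlotto et al. (2014) apply Gittins indices to workers who learn. Feedback in these papers is immediate. Tang et al. (2023) combine learning curves with delay, and their model is our starting point.

**Regret under delayed feedback.** For stationary arms, Joulani et al. (2013) convert any algorithm into a delayed one at an additive cost of order $Kd$. Lancewicki et al. (2021) and Schlisselberg et al. (2025) design elimination algorithms whose delay term does not grow linearly in $K$. Those algorithms rely on stationarity and match the undelayed regret up to a constant factor. We bound the difference between delayed and undelayed performance itself. A square-root dependence on delay also arises in adversarial bandits (Cesa-Bianchi et al. 2019), where rewards vary with calendar time and the benchmark is a fixed arm.

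**Bayesian bandits with delayed feedback.** The index theorem of Gittins (1979) does not survive delay. Eick (1988) and Caro and Yoo (2010) study index rules for delayed responses. Closest to our work, Guha et al. (2010) and Guha and Munagala (2013) give constant-factor approximations for finite-horizon Bayesian bandits with delays up to order $T/\log T$. Guha (2026) compares delayed policies with an undelayed linear program and obtains a factor that approaches 2 at a square-root rate, along with tightness results for that relaxation. Because the relaxation can itself be off by a factor of 2, these guarantees do not determine the gap between the delayed and undelayed optima.

The idea of letting the number of pending pulls grow geometrically appears in Guha and Munagala (2013), and resembles slow start in congestion control (Jacobson 1988). Our lower bound uses the fair-charge accounting of Weber (1992). Our contributions are the sample-path guarantee for index policies, the matching lower bound against all policies, and the separation between known and unknown curves.

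## 3. Problem Formulation and Model Setup

### 3.1. The Multi-Armed Bandit Model

There are $K\ge2$ arms, and one is pulled in each period. The $n$th pull of arm $a$ produces the $n$th term of that arm's outcome sequence, regardless of when the pull is made. The outcome includes a reward $r_{a,n}\in[0,1]$ and possibly other observations. For example, in Tang et al. (2023), $r_{a,n}$ is Bernoulli with mean $\alpha_a/(1+e^{\omega_a-n})$. We call $\alpha_a$ the *aptitude* and $\omega_a$ the *onset* of learning.

Under delay $d$, the outcome of period $t$ can first be used in period $t+d+1$. At the start of period $s$, let $n_a(s)$ be the number of pulls of arm $a$ and $m_a(s)$ the number of its observed outcomes. Then
$$0\le n_a(s)-m_a(s)\le d,\qquad m_a(s+d)=n_a(s).\tag{1}$$
Our upper bounds also cover variable delays of at most $d$, since early outcomes can be held back.

### 3.2. Index Policies

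**Definition 1 (Index policy).** An index $\gamma_a(m)\in\mathbb R\cup\{+\infty\}$ is a function of the first $m$ outcomes of arm $a$. The associated undelayed policy $\pi$ pulls the arm with the largest current index, breaking ties toward the smallest label. The *key* of arm $a$ is $\kappa_a(m):=\min_{k\le m}\gamma_a(k)$.

We use the same tie-breaking rule when comparing keys, and write $\succ$ for the resulting strict order. Let $N_a(t)$ be the number of pulls of $a$ by $\pi$ in periods $1,\dots,t$. UCB and L-UCB are index policies when the horizon $T$ replaces $t$ in their confidence radii.

### 3.3. The Price of Delay

In a *Bayesian instance*, the $K$ outcome sequences are independent and have known laws. This covers arbitrary independent priors on learning curves, as well as Markov arms. Fix $H\ge2$ and let $\beta:=1-1/H$. The value of a policy is its expected total reward, with period $t$ weighted by $\beta^{t-1}$. Let $V_d$ be the supremum of this value over randomized policies with delay $d$.

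**Definition 2 (Price of delay).** $\mathrm{PoD}:=V_0-V_d$.

We use the index theorem (Gittins 1979; for general reward processes, Varaiya et al. 1985). It states that $V_0$ is attained by the index policy with
$$\gamma_a(m)=\operatorname*{ess\,sup}_{\tau\ge1}\frac{\mathbb E_m\big[\sum_{k=1}^{\tau}\beta^{k-1}r_{a,m+k}\big]}{\mathbb E_m\big[\sum_{k=1}^{\tau}\beta^{k-1}\big]}.$$
Here $\mathbb E_m$ conditions on the arm's first $m$ outcomes, and $\tau$ ranges over stopping times of its subsequent outcomes.

## 4. The Probation Algorithm and Its Guarantee

### 4.1. The Probation Algorithm

The algorithm takes an index policy and two parameters, $\varepsilon\in(0,1]$ and $w\in[0,d]$. It uses only the undelayed indices.

**Algorithm 1: Probation Algorithm Pseudo Code**

1. **Update statistic:** Compute $\kappa_a(m_a)$ for every arm.
2. **Check eligibility:** Arm $a$ is eligible if $n_a-m_a\le w+\varepsilon m_a$.
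3. **Select arm:** Pull the eligible arm with the largest key, or any arm if none is eligible.
4. **Increment** the period and go to Step 1.

### 4.2. Performance Bounds

We identify a pull by its arm and its position in that arm's sequence. Two policies that make the same pull thus receive the same reward.

**Theorem 1.** *For every index policy $\pi$, all outcome sequences and every $t$, Algorithm 1 makes the pull that $\pi$ makes in period $t$ no later than period $t+\Lambda(t)$, where*
$$\Lambda(t):=\sum_a\min\{d,\ w+\varepsilon N_a(t)\}+d+\frac{3d}{\varepsilon}\ln\frac{1+d}{1+w}.\tag{2}$$

The sum counts pulls made after $\pi$ would have set an arm aside. The other terms bound the time that a single arm spends ineligible. This time is paid only once because the arms wait concurrently.

**Corollary 1.** *Suppose that $\pi$ makes at most $M$ pulls in expectation outside some arm $a^*$ during $T$ periods. With $w=0$, the expected $T$-period reward of Algorithm 1 is at least that of $\pi$ minus*
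$$\varepsilon M+2d+\frac{3d}{\varepsilon}\ln(1+d).$$
*For a suitable $\varepsilon$, this is $O\big(\sqrt{dM\ln(1+d)}+d\ln(1+d)\big)$.*

Corollary 1 needs no prior and applies to L-UCB with any estimator. One may always take $M=T$.

## 5. The Worst-Case Price of Delay

Define
$$z:=\min\{d,\ K\sqrt{d/H}\},\qquad \Phi:=\min\Big\{H,\ Kd,\ \sqrt{dH\ln(1+z)}\Big\}.$$

**Theorem 2.** *There is a universal constant $c>0$ such that, for all $K\ge2$, $d\ge1$ and $H\ge2$,*
$$c\,\Phi\ \le\ \sup\mathrm{PoD}\ \le\ 7\,\Phi,$$
*where the supremum is over Bayesian instances with $K$ arms. Algorithm 1 achieves the upper bound with Gittins indices and parameters depending only on $(K,d,H)$. The lower bound holds already for the step learning curves $r_{a,n}=\alpha_a\mathbb 1\{n\ge\omega_a\}$.*

Each arm can therefore cost order $d$ until $K$ reaches about $\sqrt{H/d}$. Further arms affect only the logarithm. Taking the supremum over $K$ gives a threshold.

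**Corollary 2.** *As $H\to\infty$, $\mathrm{PoD}/H\to0$ uniformly over all Bayesian instances and all $K$ if and only if $d=o(H/\ln H)$.*

In the hard instance, most centers reach a modest plateau at an unpredictable time, while a few become excellent after long training. The onset is spread over $J$ successive doublings of experience, with $J$ of order $\min\{\ln z,H/d\}$ when $z$ is large. Half of the remaining centers plateau during each doubling. The planner must therefore choose between waste and slow training at every one of these scales. Each scale costs order $\sqrt{dH/J}$, for a total of order $\sqrt{dHJ}$.

## 6. Known Learning Curves and the Forecast Algorithm

The hard instance relies on outcomes that abruptly change the planner's opinion of an arm. We now consider arms about which evidence accumulates gradually.

**Assumption 1.** For some $\rho\in(0,1/2]$, the outcomes are, given the aptitudes, independent Bernoulli variables with means $\alpha_ag_a(n)\in[\rho,1-\rho]$. The curves $g_a(n)\in[\rho,1]$ are known.

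Let $Z_a(m):=\sum_{n\le m}r_{a,n}/g_a(n)$, so that $Z_a(m)/m$ is the method of moments estimator of Tang et al. (2023). Call an index *monotone* if $\gamma_a(m)=G_a(m,Z_a(m))$ with $G_a(m,\cdot)$ nondecreasing on $\mathbb R$. L-UCB with this estimator is an example.

Fix $T\ge2$, and put $u:=6\ln T$ and $h:=\rho^{-1}\sqrt{u/2}$. For $1\le k\le m$, define a pessimistic forecast of $Z_a(m+k)$ by
$$\underline Z_a(m,k):=(1+k/m)Z_a(m)-2h\sqrt k.$$

**Algorithm 2: Forecast Algorithm Pseudo Code**

1. **Check eligibility:** Arm $a$ is eligible if $n_a\le\min\{2m_a,T\}$.
2. **Update statistic:** The priority of an eligible arm is the minimum of $\kappa_a(m_a)$ and the values $G_a(m_a+k,\underline Z_a(m_a,k))$ for $1\le k\le n_a-m_a$.
3. **Select arm:** Pull the eligible arm with the largest priority, or any arm if none is eligible.
4. **Increment** the period and go to Step 1.

**Theorem 3.** *Under Assumption 1, there is a constant $C$ depending only on $\rho$ such that the following hold for every $K$ and $d\ge1$.*

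*(a) Let $\pi$ be a monotone index policy. With probability at least $1-6T^{-3}$, Algorithm 2 makes each of the first $T$ pulls of $\pi$ at most $Cd\ln^4T$ periods later than $\pi$ does. Its expected $T$-period reward is thus at most $Cd\ln^4T+2$ below that of $\pi$.*

*(b) For stationary Bernoulli arms with arbitrary independent priors on $[\rho,1-\rho]$, $\mathrm{PoD}\le Cd\ln^4H$.*

Algorithm 2 takes large steps when an arm is far from being dropped and small steps when it is close, as in the walk on spheres of Muller (1956). The main part of the proof shows that a random walk has few near misses with an *arbitrary* boundary before crossing it.

## 7. Extensions

This section shows that the many-arm lower bound depends neither on noiseless outcomes nor on discounting.

### 7.1. Sigmoid Curves with Bernoulli Outcomes

**Proposition 1.** *There are universal constants $c,H_0>0$ with the following property. Let $H\ge H_0$, $\ln^2H\le d\le H/\ln H$, $K=\lceil\sqrt H\rceil$ and $f\in[0,1/4]$. For some i.i.d. prior on $(\alpha_a,\omega_a)$, Bernoulli arms with means*
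$$f+(1-2f)\frac{\alpha_a}{1+e^{\omega_a-n}}$$
*have $\mathrm{PoD}\ge c\sqrt{dH\ln d}$.*

The choice $f=0$ gives the sigmoid family of Tang et al. (2023). The choice $f=1/4$ keeps all means in $[1/4,3/4]$ and permits a direct comparison with Theorem 3(b). A polylogarithmic delay costs stationary arms a polylogarithmic amount, whereas it can cost learning arms more than $\sqrt H$.

### 7.2. A Fixed Horizon

**Proposition 2.** *There are universal constants $c,d_0>0$ with the following property. If $d_0\le d\le T\le K$, then for some i.i.d. prior on step curves and some undelayed index policy $\pi$, every policy with delay $d$ has expected $T$-period reward at least $c\min\{T,\sqrt{dT\ln d}\}$ below that of $\pi$.*

Hence Corollary 1 with $M=T$ has the best possible order whenever it is nontrivial and $d\ge d_0$.

## 8. Concluding Remarks

We determined the order of the worst-case price of delay for discounted bandits with independent, arbitrarily evolving arms. A simple rule attains it: a center's pending caseload should grow in proportion to its observed record. When the curve's shape is known, the cost can be far smaller.

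Several questions remain. For a fixed horizon, our upper bounds compare with index policies, and the finite-horizon Bayes-optimal policy need not be one. We do not treat transfer of experience between arms or rank-dependent fairness quotas. We have also not optimized the constants or the exponent of the logarithm in Theorem 3, so the bounds describe orders of magnitude and are not calibrated to transplantation data.

# Electronic Companion

## EC.1. Proofs for Section 4

**Lemma EC.1.** *Suppose that in period $t$ policy $\pi$ makes the $j$th pull of arm $b$. Let $\lambda$ be the largest of the keys $\kappa_a(N_a(t))$, $a\ne b$. Then $\kappa_b(j-1)\succ\lambda$, and for $a\neq b$,*
$$\kappa_a(n)\succ\lambda\ \Longrightarrow\ n<N_a(t).\tag{EC.1}$$
*Moreover, $\lambda$ is determined by $b$, $t-j$ and the outcomes of the arms other than $b$.*

*Proof.* We claim that $\pi$ always pulls the arm with the largest key, and that every other arm then has index equal to its key. This holds in the first period. After a pull, there are two cases. If the pulled arm's key is unchanged, that arm still has the largest key and the largest index. If its key falls, every arm has index equal to its key. The claim follows by induction.

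Thus $\kappa_b(j-1)\succ\lambda$, and (EC.1) holds because keys are nonincreasing. The $t-j$ pulls of the other arms are those that the largest-key rule would make first if $b$ were absent. This gives the last statement. ∎

**Proof of Theorem 1.** Take $b,j,\lambda$ from Lemma EC.1. Consider all periods of Algorithm 1 that begin with $n_b\le j-1$. It suffices to show that there are at most $t+\Lambda(t)$ of them. Call such a period *blocked* if $b$ is ineligible.

In an unblocked period $\kappa_b(m_b)\succ\lambda$, so the selected arm $a$ has $\kappa_a(m_a)\succ\lambda$. If $a\ne b$, then $m_a\le N_a(t)-1$ by (EC.1). Eligibility and (1) give
$$n_a+1\le N_a(t)+\min\{d,\ w+\varepsilon N_a(t)\}.$$
Arm $b$ is pulled at most $j=N_b(t)$ times. So the number of unblocked periods is at most $t+\sum_a\min\{d,w+\varepsilon N_a(t)\}$.

Let $s_1$ be the first blocked period, and let $s_{i+1}$ be the first blocked period at or after $s_i+d$. The intervals $[s_i,s_i+d)$ cover all blocked periods. Put $x_i:=1+w+\varepsilon m_b(s_i)$. At $s_i$, the integer $n_b-m_b$ exceeds $x_i-1\ge0$. Hence $x_i<1+d$ and
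$$n_b(s_i)-m_b(s_i)\ge\max\{1,x_i-1\}\ge x_i/2.$$
By (1), $m_b(s_{i+1})\ge n_b(s_i)$, so $x_{i+1}\ge(1+\varepsilon/2)x_i$. Since $x_1\ge1+w$ and $\ln(1+\varepsilon/2)\ge\varepsilon/3$, there are at most $1+\frac3\varepsilon\ln\frac{1+d}{1+w}$ intervals. Adding the two counts proves the theorem. ∎

**Proof of Corollary 1.** Since $\Lambda$ is nondecreasing, at most $\Lambda(T)$ of the first $T$ pulls of $\pi$ are missing after period $T$. Each is worth at most 1. In (2), bound the term of $a^*$ by $d$ and every other term of the sum by $\varepsilon N_a(T)$. Take expectations, and choose $\varepsilon=\min\{1,\sqrt{d\ln(1+d)/M}\}$. ∎

## EC.2. Proof of Theorem 2

### EC.2.1. The upper bound

Apply Theorem 1 to the Gittins policy. Rewards lie in $[0,1]$, and postponing the reward of period $t$ by $k$ periods costs at most $\beta^{t-1}k/H$. The loss is therefore at most $H^{-1}\sum_t\beta^{t-1}\mathbb E\Lambda(t)$. It is also trivially at most $H$.

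With $w=d$, the loss is at most $(K+1)d\le\frac32Kd$. Write $J_0:=\ln(1+z)$. If $z<1$, then $Kd=z\sqrt{dH}\le\sqrt{2dHJ_0}$. If $dJ_0>H$, then $H<\sqrt{dHJ_0}$. In both cases the bounds already obtained suffice.

Otherwise, take $w=\min\{d,\sqrt{dH}/K\}$ and $\varepsilon=\sqrt{dJ_0/H}$. Then $(1+d)/(1+w)\le1+z$. Since $H^{-1}\sum_t t\beta^{t-1}=H$, the loss is at most
$$Kw+\varepsilon H+d+\frac{3dJ_0}{\varepsilon}\le\sqrt{dH}+d+4\sqrt{dHJ_0}\le7\sqrt{dHJ_0}.$$
The last step uses $J_0\ge\ln2$ and $d\le\sqrt{dH/J_0}$. The better of the two parameter choices loses at most $7\Phi$.

### EC.2.2. The hard instances

Fix integers $J\ge1$ and $\ell\ge8$ satisfying
$$6J2^J\ell\le H,\qquad J\ell K\ge2H.\tag{EC.2}$$
Put $\ell_j:=2^{j-1}\ell$, $L:=2^J\ell+1$ and $p:=6J\ell/H\le2^{-J}$. For $j=1,\dots,J$, let *stage* $j$ be the set $\{\ell_j+1,\dots,2\ell_j\}$.

The arms are i.i.d., with outcomes $r_n=\alpha\mathbb 1\{n\ge\omega\}$ distributed as follows.

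- For each $j$, with probability $2^{-j}$, the onset $\omega$ is uniform on stage $j$ and $\alpha=1/4$.
- With probability $2^{-J}-p$, $\omega=L$ and $\alpha=1/4$.
- With probability $p$, $\omega=L$ and $\alpha=1$.

Call an arm a *star* if $\alpha=1$ and *ordinary* otherwise. Let $\mu(n):=P(\omega=n)$ and $S(n):=P(\omega\ge n)$. We have $S(n)=1$ for $n\le\ell$, and the sum of $S$ over any stage lies in $[\ell/2,\ell]$. Hence
$$J\ell/2\le\mathbb E\omega\le3J\ell,\qquad \sum_{n\le\ell_j}S(n)\ge j\ell/2.\tag{EC.3}$$

For integer pull times $t_1<\dots<t_L$, define
$$I(n):=t_L-t_n-(L-n),\qquad o(n):=\#\{k:\ n<k\le L,\ t_k\le t_n+d\}.$$
Thus $I(n)$ is the arm's idle time between pulls $n$ and $L$, and $o(n)$ counts pulls made while outcome $n$ is pending. Let
$$\Gamma:=\inf_{t_1<\dots<t_L}\ \sum_{n<L}\Big[\frac{S(n)I(n)}H+\mu(n)o(n)\Big].$$

The undelayed *sequential policy* tries the arms in label order and moves on when it sees the reward $1/4$. If it reaches the last arm, it stays there. Denote its value by $V^{\rm seq}\le V_0$.

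### EC.2.3. Reduction to the schedule of one arm

**Lemma EC.2.** $V^{\rm seq}-V_d\ge\min\{H/11,\ \Gamma/(32p)\}$.

*Proof.* **Step 1: Charges.** Call a pull *wasted* if it is pull $n>\omega$ of an ordinary arm, and *live* otherwise. For a single arm, set
$$v:=\frac{\mathbb E\sum_{n\text{ live}}\beta^{n-1}r_n}{\mathbb E\sum_{n\text{ live}}\beta^{n-1}}\le1.$$
The numerator is at least $pH\beta^{L-1}$, and the denominator is at most $pH\beta^{L-1}+\mathbb E\omega$. Since $L-1\le H/6$, we have $pH\beta^{L-1}\ge5J\ell\ge\mathbb E\omega$. Thus $v\ge1/2$.

Charge $v$ for a live pull and $1/4$ for a wasted pull. An arm's *profit* is its discounted reward minus its discounted charges. Wasted pulls contribute no profit.

**Step 2: Schedules.** Fix a policy with delay $d$ and an arm $a$. Condition on the other arms and on the policy's randomization. Let $t_n$ be the period of the $n$th pull of $a$ if $a$ is a star, with $t_n=\infty$ if that pull never occurs. Under the conditioning these times are deterministic.

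Suppose instead that $a$ is ordinary with onset $n$. Its outcomes first differ from a star's at pull $n$, so the two runs agree through period $t_n+d$. In particular, its live pulls occur at $t_1,\dots,t_n$. If $n<L$ and $t_L<\infty$, it also receives at least $o(n)$ wasted pulls by period $t_L$.

**Step 3: Profits.** The conditional expected profit of $a$ is
$$\Pi_a=-\sum_{n\le L}q_n\beta^{t_n-1}+p(1-v)\sum_{n\ge L}\beta^{t_n-1},$$
where $q_n:=vS(n)-\mu(n)/4\ge S(n)/4$ for $n<L$, and $q_L:=(v-\frac14)(2^{-J}-p)\ge0$. The definition of $v$ says that
$$\sum_{n\le L}q_n\beta^{n-1}=p(1-v)H\beta^{L-1}.\tag{EC.4}$$
If $t_L=\infty$, then $\Pi_a\le0$. Otherwise use $\sum_{n\ge L}\beta^{t_n-1}\le H\beta^{t_L-1}$, (EC.4) and $\ln(1/\beta)\ge1/H$ to obtain
$$-\Pi_a\ge\beta^{t_L-1}\sum_{n\le L}q_n\big(\beta^{-(t_L-t_n)}-\beta^{-(L-n)}\big)\ge\frac{\beta^{t_L-1}}4\sum_{n<L}\frac{S(n)I(n)}H.\tag{EC.5}$$
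Under the sequential policy each schedule $(t_n)$ is consecutive or empty. By (EC.4), its expected profits are zero, so $V^{\rm seq}$ equals its expected discounted charges.

**Step 4: Comparing charges.** If there is no star, the sequential policy makes all live pulls first, and therefore pays the largest possible discounted charge. If there is a star, all its pulls are live. Any other policy's charges then fall short by at least $\frac14\beta^{t-1}$ for each period $t$ in which it makes a wasted pull.

Let $E_a$ be the event that some arm other than $a$ is a star. It is determined by the conditioning in Step 2. Write $t^a_L$ for the time $t_L$ of arm $a$, and put
$$W:=p\sum_a\mathbb E\big[\mathbb 1_{E_a}\beta^{t_L^a-1}\big].$$
Adding the losses from wasted pulls to (EC.5), we find that the value $V$ of the delayed policy satisfies
$$V^{\rm seq}-V\ge\frac\Gamma4\sum_a\mathbb E\big[\mathbb 1_{E_a}\beta^{t^a_L-1}\big]=\frac{\Gamma W}{4p}.\tag{EC.6}$$

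**Step 5: Conclusion.** By (EC.2), $(K-1)p\ge6$. The probability of at most one star is therefore
$$(1-p)^{K-1}\big(1+(K-1)p\big)\le7e^{-6}<0.02.$$
So $V^{\rm seq}\ge0.98\,vH\ge0.49H$. Ordinary arms contribute at most $H/4$ to $V$. Stars contribute at most $0.02H$ on the event that there is exactly one, and at most $HW$ otherwise. Hence $V\le(0.27+W)H$.

If $W\le1/8$, then $V^{\rm seq}-V\ge H/11$. If $W>1/8$, apply (EC.6). ∎

### EC.2.4. The cost of every schedule

**Lemma EC.3.** *For every $0<Q\le\ell d/8$,*
$$\frac\Gamma p\ge\frac1{12J}\sum_{j=1}^J\min\Big\{jQ,\ \frac{dH}{8(\ell_j+Q+d)}\Big\}.$$

*Proof.* Fix a schedule. Let $I_j:=t_{2\ell_j}-t_{\ell_j+1}-(\ell_j-1)$ be the idle time within stage $j$. Let $P_j$ count the pairs of pulls in stage $j$ that are at most $d$ periods apart.

We have $I(n)\ge\sum_{j:\,\ell_j\ge n}I_j$, and $\mu(n)=\ell/(2\ell_j^2)$ on stage $j$. By (EC.3), the schedule's objective divided by $p$ is at least
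$$\frac1{12J}\sum_{j=1}^J\Big(jI_j+\frac{HP_j}{\ell_j^2}\Big).$$
If $I_j>Q$, the $j$th summand is at least $jQ$. Otherwise, cover the periods spanned by stage $j$ with $k=\lceil(\ell_j+I_j)/(d+1)\rceil$ disjoint intervals of $d+1$ periods. Then
$$k\le\ell_j/2+\ell_j/8+1\le3\ell_j/4,\qquad k\le(\ell_j+Q+d)/d.$$
Counting pairs within intervals and applying the Cauchy–Schwarz inequality gives
$$P_j\ge\frac12\Big(\frac{\ell_j^2}k-\ell_j\Big)\ge\frac{\ell_j^2}{8k}\ge\frac{\ell_j^2\,d}{8(\ell_j+Q+d)}.\qquad∎$$

### EC.2.5. Choice of parameters

**Case 1: $K<48$ or $H<576d$.** Here $\Phi\le576\min\{d,H\}$, and a simpler instance suffices. Give two arms independent constant rewards, each uniform on $\{0,1\}$, and give all other arms reward 0. Without delay, the planner earns $1/2$ in period 1 and $3/4$ in each later period, in expectation. With delay, it earns at most $1/2$ per period through period $d+1$, and at most $3/4$ afterward. So
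$$\mathrm{PoD}\ge\tfrac14\beta H(1-\beta^d)\ge\min\{d,H\}/16.$$

In the remaining cases $K\ge48$ and $H\ge576d$. By Lemma EC.2, it suffices to make $\Gamma/p$ at least a universal multiple of $\Phi$.

**Case 2: $z<108$.** Take $J=1$, $\ell=\lceil\max\{2H/K,\sqrt{dH}\}\rceil$ and $Q=\sqrt{dH}/8$. The maximum lies in $[24,H/24]$, so $\ell\le H/12$ and (EC.2) holds. Also $Q\le\ell d/8$ and $\ell+Q+d\le3\ell$. Lemma EC.3 yields
$$\Gamma/p\ge\tfrac1{12}\min\{\sqrt{dH}/48,\ Kd/96\}.$$
This suffices because $\ln(1+z)<5$.

**Case 3: $z\ge108$.** Take
$$J=\big\lfloor\min\{\log_2(z/54),\ H/d\}\big\rfloor,\qquad Q=\sqrt{dH/J},\qquad\ell=\lceil8Q/z\rceil.$$
Then $J\ge1$ and $Q\ge d\ge z$. It follows that $8\le\ell\le9Q/z$, $Q\le\ell d/8$ and $2^J\ell\le Q/6$. Condition (EC.2) holds because
$$6J2^J\ell\le JQ=\sqrt{dHJ}\le H,\qquad J\ell K\ge8JQ\sqrt{H/d}\ge8H.$$
Since $\ell_j+Q+d\le3Q$ and $dH=JQ^2$, the $j$th minimum in Lemma EC.3 is at least $jQ/24$. Therefore
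$$\Gamma/p\ge JQ/576=\sqrt{dHJ}/576.\tag{EC.7}$$
Finally, $J$ is at least a universal multiple of $\min\{\ln(1+z),H/d\}$. This proves Theorem 2. ∎

For Corollary 2, note that $\sup_K\Phi=\min\{H,\sqrt{dH\ln(1+d)}\}$, and that $d\ln(1+d)=o(H)$ is equivalent to $d=o(H/\ln H)$.

## EC.3. Proof of Theorem 3

### EC.3.1. Near misses of an arbitrary boundary

Fix an arm and its aptitude, and drop the arm's label. Let $A\subset\mathbb Z_{\ge0}\times\mathbb R$ be a deterministic set such that $(n,x)\in A$ implies $(n,x')\in A$ for all $x'\le x$. Let $\tau$ be the first $n$ with $(n,Z(n))\in A$.

**Lemma EC.4.** *Let $y\ge0$ and $B:=\lceil128u(y+u)^2/\rho^4\rceil$. Partition $\{1,\dots,T\}$ into consecutive blocks of length $B$, the last possibly shorter. With probability at least $1-4e^{-u}$, at most $16u+2$ blocks contain an $n<\tau$ with $(n,Z(n)-y)\in A$.*

*Proof.* Let $Y$ be the increment of $Z$ over a full block. We first show that, for every downward closed set $D\subset\mathbb R$,
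$$P(Y-y\in D)\le e^2P(Y\in D)+2e^{-u}.\tag{EC.8}$$
Turn each success in the block into a failure independently with probability $\eta:=\rho/\sqrt{2Bu}$, and call the new increment $Y'$. The number of changes is a sum of independent Bernoulli variables with mean at least $\rho\eta B\ge8(y+u)$. Each change lowers the increment by at least 1. By the Chernoff bound, $Y'\le Y-y$ with probability at least $1-e^{-u}$.

The log-likelihood ratio of the modified outcome law to the original one is a sum of $B$ independent terms, each of absolute value at most $\eta/\rho$. Under the modified law each term has mean at most $\eta^2/\rho$, since Kullback–Leibler divergence is at most $\chi^2$ divergence. The sum thus has mean at most 1. By Hoeffding's inequality, it exceeds 2 with probability at most $e^{-u}$. So $P(Y'\in D)\le e^2P(Y\in D)+e^{-u}$, which proves (EC.8).

For $i\ge2$, let $E_i$ be the event that $(n,Z(n)-y)\in A$ for some $n$ in block $i$. Let $F_i$ be the same event with $y=0$. Condition on all outcomes outside block $i-1$, and let $Y$ be the increment over that block. The two events then take the forms $\{Y-y\in D\}$ and $\{Y\in D\}$ for one downward closed set $D$.

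Define
$$X_i:=(1+e^{-2}\mathbb 1_{E_i})\mathbb 1_{F_i^c}\le1+e^{-2}\mathbb 1_{E_i}-\mathbb 1_{F_i}.$$
By (EC.8), the expectation of $X_i$ given the outcomes through block $i-2$ is at most $1+e^{-u}$. Along indices of one parity, the product of the first $k$ variables $X_i$, divided by $(1+e^{-u})^k$, is therefore a nonnegative supermartingale. Since $(1+e^{-u})^T\le2$, the maximal inequality shows that the product reaches $e^u$ with probability at most $2e^{-u}$.

No $F_i$ occurs in a block that ends before $\tau$, and $(1+e^{-2})^8>e$. So, outside an event of probability $4e^{-u}$, fewer than $8u$ such blocks of each parity have $E_i$. Adding the first block and the block containing $\tau$ completes the proof. ∎

### EC.3.2. Part (a)

Only the $\min\{K,T\}$ arms with the largest initial keys can be pulled by $\pi$ within $T$ periods. Call these arms *relevant*. By Hoeffding's inequality, with probability at least $1-2T^{-3}$, every relevant arm satisfies
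$$|Z_a(n)-Z_a(m)-(n-m)\alpha_a|\le h\sqrt{n-m}\qquad(0\le m<n\le T).$$
On this event, for $1\le k\le m$ and $m+k\le T$,
$$\underline Z_a(m,k)\le Z_a(m+k)\le\underline Z_a(m,k)+4h\sqrt k.\tag{EC.9}$$
In particular, the priority of an eligible relevant arm is at most $\kappa_a(n_a)$.

For each relevant $b$ and each value of $t-j$ in $\{0,\dots,T-1\}$, Lemma EC.1 defines a threshold $\lambda$ that is independent of the outcomes of $b$. Conditionally on the other arms, apply Lemma EC.4 to arm $b$ with
$$A=\{(n,x):\lambda\succ G_b(n,x)\},\qquad y=4h\sqrt{2k},$$
for every power of two $k\le T$. All these conclusions hold together with probability at least $1-4T^{-3}$. From now on, assume that they hold and that (EC.9) holds.

Fix $t\le T$ and the corresponding $b,j,\lambda$. Then $j-1<\tau$. Consider the periods of Algorithm 2 that begin with $n_b\le j-1$. Call such a period *blocked* unless $b$ is eligible with priority $\succ\lambda$.

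In an unblocked period, a selected arm $a\ne b$ has priority $\succ\lambda$. It is relevant by (EC.1), so $\kappa_a(n_a)\succ\lambda$ and hence $n_a<N_a(t)$. There are thus at most $t$ unblocked periods.

Cover the blocked periods by intervals $[s_i,s_i+d)$ as in the proof of Theorem 1. Write $m_i=m_b(s_i)$ and $n_i=n_b(s_i)$, so that $m_{i+1}\ge n_i$. Since $n_i<T$, ineligibility means $n_i>2m_i$. This happens for at most $1+\log_2T$ indices $i$.

For every other $i$, we have $\kappa_b(m_i)\succ\lambda$, so some $k_i\in[1,n_i-m_i]$ satisfies $(m_i+k_i,\underline Z_b(m_i,k_i))\in A$. Put $x_i:=m_i+k_i<\tau$. By (EC.9),
$$\big(x_i,\ Z_b(x_i)-4h\sqrt{k_i}\big)\in A.$$
The intervals $(m_i,x_i]$ are disjoint. So the points $x_i$ with $k\le k_i<2k$ are at least $k$ apart. By Lemma EC.4, they lie in at most $16u+2$ blocks of length $B=O(u^2k+u^3)$, with constants depending on $\rho$. Their number is at most
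$$(16u+2)(1+B/k)=O(u^3+u^4/k).$$
Summing over powers of two $k\le T$ gives $O(u^4)$ intervals, and hence $O(du^4)$ blocked periods. The reward bound follows as in Corollary 1, since the exceptional event costs at most $6T^{-2}\le2$. ∎

### EC.3.3. Part (b)

Here $g_a\equiv1$, and $Z_a(m)$ is the number of successes. We recall the standard argument that the Gittins index is monotone. The posterior mean $\bar\alpha(m,x)$ after $x$ successes in $m$ pulls is nondecreasing in $x$, by the monotone likelihood ratio property.

An arm in state $(m,x')$ can simulate one in state $(m,x)$, $x\le x'$, by retaining a success with probability $\bar\alpha(m,x)/\bar\alpha(m,x')$. The counts remain ordered, so the simulation can continue indefinitely. Every stopping rule for the lower state thus gives a randomized rule for the higher state with the same duration and at least the same rewards. Randomization does not increase the supremum defining the index. The index is therefore nondecreasing in $x$, and we extend it to real $x$ as a step function.

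Apply part (a) conditionally on the aptitudes, with $T=\lceil H^2\rceil$. The lag costs $O(d\ln^4H)$ in discounted reward. The exceptional event costs at most $6HT^{-3}$, and the periods after $T$ contribute at most $H\beta^T\le1$. ∎

## EC.4. Proofs for Section 7

### EC.4.1. Proof of Proposition 1

For large $H$, Case 3 of Section EC.2.5 applies with $z\ge\sqrt d$. It gives a step instance with $V^{\rm seq}-V_d\ge c'\sqrt{dH\ln d}$, for a universal $c'>0$.

Let $D:=\lceil4\ln H\rceil$. Replace each step arm $(\alpha,\omega)$ by the Bernoulli arm of the proposition with parameters $(\alpha,\omega+D)$, and mark the values of this noisy instance with a tilde. If $r_n$ is the step reward, the noisy mean lies between $f$ and $f+(1-2f)r_n+H^{-4}$. It is within $H^{-4}$ of $f+(1-2f)r_n$ unless $\omega\le n<\omega+2D$.

A delayed planner in the step instance can simulate the noisy feedback. When it observes 0, it draws a Bernoulli variable with mean $f$. Once it observes a positive reward, it knows $(\alpha,\omega)$ and samples from the exact law. The total variation error through period $t$ is at most $tH^{-4}$. Hence
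$$\tilde V_d\le fH+(1-2f)V_d+O(1).$$

An undelayed planner in the noisy instance can imitate the sequential policy. It pulls the current arm in batches of $\lceil C'\ln H\rceil$ until a batch average exceeds $f+1/16$. It then makes $2D$ further pulls, and uses one more batch to decide whether $\alpha$ is $1/4$ or 1. It moves on if it finds the arm ordinary and another arm remains.

For a large universal $C'$, Hoeffding's inequality and a union bound show the following with probability $1-O(H^{-2})$: every batch among the first $2H$ pulls of every arm has average within $1/32$ of its mean. On this event the threshold is crossed at or after pull $\omega$, and the arm is classified correctly by pull $\omega+O(\ln H)$.

Every pull of the sequential policy is then made with lag $O(K\ln H)$. At most $K+2D$ of these pulls have $\omega\le n<\omega+2D$. Therefore
$$\tilde V_0\ge fH+(1-2f)V^{\rm seq}-O(K\ln H).$$
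Subtract the two bounds. Since $K\ln H=O(\sqrt{dH})$ and $\ln d\to\infty$ as $H\to\infty$, the result follows. ∎

### EC.4.2. Proof of Proposition 2

Use the onset distribution of Section EC.2.2 with $H=T$, but give ordinary arms aptitude $1/T$. Take
$$J=\big\lfloor\min\{\tfrac12\log_2d,\ T/d\}\big\rfloor,\qquad Q=\sqrt{dT/J},\qquad\ell=\lceil8Q/d\rceil.$$
For large $d_0$ we have $2^J\ell\le9Q/\sqrt d\le Q/6$. The calculation leading to (EC.7) then gives $p\le2^{-J}$ and $\Gamma/p\ge JQ/576$. Also $L\le10Q/\sqrt d$ and $d\le JQ\le T$.

Let $\pi$ be the sequential policy. It is an index policy: an arm has index 1 until it shows the reward $1/T$, and index 0 afterward.

For any policy, let $\tau$ be the first period in which a star receives its $L$th pull. Define
$$U(t):=\mathbb E\min\{\tau,t\},\quad F(t):=P(\tau\le t),\quad R:=\mathbb E\omega/p,\quad\Delta(t):=U(t)-RF(t).$$
The expected $T$-period reward of any policy is at most $T-U(T)+2$. That of $\pi$ is at least $T-U^\pi(T)$. By (EC.3), $R\in[T/12,T/2]$. Solving the recursion $U(t+1)=U(t)+1-F(t)$ gives
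$$U(T)=\sum_{t=0}^{T-1}(1-1/R)^{T-1-t}\big(1+\Delta(t)/R\big).\tag{EC.10}$$
All the geometric weights lie in $[e^{-24},1]$.

Define the schedules $(t_n^a)$ as in Step 2 of Lemma EC.2, but set $t_n^a=\infty$ if another star receives its $L$th pull earlier. Then $F(t)=p\sum_aP(t^a_L\le t)$. The expected number of live pulls through period $\min\{\tau,t\}$ is $\sum_a\sum_{n\le L}S(n)P(t_n^a\le t)$. Since $Rp=\sum_{n\le L}S(n)$,
$$\Delta(t)=\sum_a\sum_{n\le L}S(n)P(t^a_n\le t<t^a_L)+\mathbb E\big[\text{wasted pulls through period }\min\{\tau,t\}\big]\ge0.\tag{EC.11}$$

Policy $\pi$ has consecutive or empty schedules, and it wastes no pull within $T$ periods because $K\ge T$. So
$$\sum_{t<T}\Delta^\pi(t)\le L\,\mathbb E\omega\sum_aP(t_L^a<\infty)\le LR.$$

For a delayed policy, sum (EC.11) over $t<T$. A schedule with $t_L\le T/2$ contributes at least
$$\sum_{n<L}\Big[S(n)I(n)+\frac T2\mu(n)o(n)\Big]\ge\frac{T\Gamma}2.$$
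Hence $\sum_{t<T}\Delta(t)\ge T\Gamma F(T/2)/(2p)$. If $F(T/2)\ge1/4$, this is at least a universal multiple of $TJQ$. If $F(T/2)<1/4$, then $\Delta(t)\ge3T/16-T/8=T/16$ for all $t\in[T/4,T/2]$, and the same conclusion holds because $JQ\le T$.

By (EC.10), $U(T)-U^\pi(T)\ge c'JQ-L$ for a universal $c'>0$. For large $d_0$, we have $L+2\le c'JQ/2$. The reward gap is then at least $c'JQ/2=\frac{c'}2\sqrt{dTJ}$, which is of order $\min\{T,\sqrt{dT\ln d}\}$. ∎
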